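\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\seeproof}{\noindent PROOF. See Appendix \ref{sec:proof}. \hfill $\Box$\par\vspace{1em}}
\newcommand{\proofof}[1]{\par\vspace{1em}\noindent{\bf PROOF of #1}\hspace{0.5em}}

\title{Sharp thresholds for the cepstral solution of the Wiener-Hopf equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to factorize a non-rational spectral density $f$ is to keep the first $p$ Fourier coefficients of $\log f$ and exponentiate. We ask whether the resulting predictors and Wiener filters converge in mean square when $f$ is only known to be bounded above and away from zero. The answer depends on the dynamic range $\kappa=\sup f/\inf f$, and it changes twice. The one-step predictor always converges if and only if $\kappa<e^{\pi^2/2}$. It always converges along a set of orders of density one if and only if $\kappa\le e^{\pi^2}$. For larger $\kappa$ the prediction error can tend to infinity along the full sequence of orders. We find both thresholds for general Wiener-Hopf equations, for every polynomial rate of decay of the right hand side, and settle all the boundary cases.

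The main tool is a sharp endpoint inequality for the Fourier partial sums $S_pu$ of a real function with $|u|\le1$: the average of $\int\exp(\frac{\pi^2}{2}|S_pu|)$ over $p\le N$ is bounded by an absolute constant. For a single order the critical constant is $\pi^2/4$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The factorization of a spectral density through the Fourier series of its logarithm entered prediction theory with \citet{kol}. The coefficients of this series are now called cepstral coefficients. \citet{blo} obtained the exponential model of time series analysis by retaining finitely many of them, and \citet{pou} described a recursion that converts them into autoregressive and moving average coefficients. This paper concerns the error that the truncation causes in linear prediction and filtering. We begin with the classical formulas.

Let $\{X_t\}$ be a real, centred, weakly stationary time series with autocovariances $c(r)$. Suppose that its spectral density $f(\omega)=\sum_rc(r)e^{ir\omega}$ is bounded above and away from zero. If $g_\ell=\mathrm{cov}(Y,X_{-\ell})$, the best linear predictor $\sum_{j\ge0}h_jX_{-j}$ of $Y$ is determined by the Wiener-Hopf equations
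\begin{equation}\label{eq:WH}
g_\ell=\sum_{j=0}^\infty h_jc(\ell-j)\qquad \ell\ge0.
\end{equation}
Let $\gamma_k$ be the Fourier coefficients of $\log f$. Then $f=\sigma^2|\phi|^{-2}$, where $\sigma^2=e^{\gamma_0}$ is the innovation variance and $\phi(\omega)=\exp(-\sum_{k\ge1}\gamma_ke^{ik\omega})$. With $H(\omega)=\sum_{j\ge0}h_je^{ij\omega}$ and $G_+(\omega)=\sum_{\ell\ge0}g_\ell e^{i\ell\omega}$, the solution of (\ref{eq:WH}) is
\[
H=\sigma^{-2}\phi\,[\phi^*G_+]_+
\]
\citep{wie}. Here $*$ is complex conjugation and $[\cdot]_+$ deletes the Fourier coefficients of negative index. Truncation of the cepstrum at order $p$ gives
\begin{equation}\label{eq:Hp}
\phi^{(p)}(\omega)=\exp\Big(-\sum_{k=1}^p\gamma_ke^{ik\omega}\Big),\qquad
H_p=\sigma^{-2}\phi^{(p)}[\phi^{(p)*}G_+]_+ .
\end{equation}
This is the exact solution for the density $f_p=\sigma^2|\phi^{(p)}|^{-2}=\exp(S_p\log f)$, where $S_p$ is the $p$th Fourier partial sum.

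\citet{sry} solve (\ref{eq:WH}) by prediction and deconvolution, assuming only that $0<\inf f\le\sup f<\infty$. Under additional smoothness they bound the error of an AR$(p)$ approximation. Their Remark 3.1 mentions cepstral truncation and leaves its error unexamined. For smooth $f$ this error is easily bounded (Remark \ref{rem:smooth}). We ask whether the cepstral solution converges under the same assumption that makes the exact solution valid.

Continuity theorems for spectral factorization, such as that of \citet{bar}, do not decide this. Applied to $1/f_p$, they take the convergence $1/f_p\to1/f$ in $L_1$ as a hypothesis, and this is the point at issue. \citet{bp} study the uniform approximation of Wiener filters for continuous and H\"older continuous spectra.

The closest tool is Zygmund's theorem \citep[Chapter VII, Section 2]{zyg}. If $|u|\le1$ and $\tilde u$ is the conjugate function, then $\int\exp(\lambda|\tilde u|)\le C_\lambda$ for $\lambda<\pi/2$; see \citet{gmv} and \citet{nv} for recent work on the endpoint. By modulation the same bound holds for $S_pu$, and this gives convergence of the one-step predictor when $\sup f/\inf f<e^\pi\approx23$. Sharp $L_q$ operator bounds cannot enlarge this range, because the segment multiplier has the same $L_q$ norms as the Hilbert transform \citep{dcl}. Exponential means over the order $p$ were studied, for continuous functions, by \citet{tot}. We are not aware of earlier results that identify the critical constants for partial sums of bounded functions, or that give a threshold for cepstral approximation.

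In Section \ref{sec:prediction} we show that the true threshold for prediction is $e^{\pi^2/2}\approx139$. There is a second threshold at $e^{\pi^2}\approx19334$. Between the two, the orders at which the method fails have density zero. Beyond the second, it can fail at all large orders, so that no sequence of orders gives convergence. Section \ref{sec:general} treats the general equations (\ref{eq:WH}), where the second threshold is always the square of the first. In Section \ref{sec:fourier} we state the inequalities for Fourier sums behind these results. All proofs are in the Appendix.

\section{Cepstral approximations}\label{sec:cepstral}

\subsection{Notation and Assumptions}

We write $\|F\|_q^q=(2\pi)^{-1}\int_{-\pi}^\pi|F|^q$, $\widehat F(j)$ for Fourier coefficients, and $|E|$ for Lebesgue measure. Suprema and infima of $f$ are essential.

A sequence $x_p$ \emph{tends to zero in density} if $\{p:|x_p|>\varepsilon\}$ has natural density zero for each $\varepsilon>0$. Equivalently, $x_p\to0$ along a set of density one. It is \emph{bounded in density} if the upper density of $\{p:|x_p|>M\}$ tends to zero as $M\to\infty$.

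\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] The spectral density $f$ is even, with $0<\inf f\le\sup f<\infty$ and dynamic range $\sup f/\inf f=\kappa$. We write $f\in\mathcal F_\kappa$.
\item[(ii)] The real sequence $g=(g_\ell)$ satisfies $\sum_{\ell\ge0}(1+\ell)^K|g_\ell|<\infty$, where $K\ge0$. We write $g\in\mathcal G_K$.
\end{itemize}
\end{assumption}
It is convenient to measure the dynamic range by
\[
\beta=\frac{2}{\pi^2}\log\kappa .
\]

\subsection{One-step prediction}\label{sec:prediction}

The filter $\phi^{(p)}$ is causal with leading coefficient one, so it defines a one-step predictor. Its mean squared error is
\begin{equation}\label{eq:Vp}
V_p=\frac1{2\pi}\int_{-\pi}^\pi|\phi^{(p)}|^2f
=\sigma^2+\frac1{2\pi}\int_{-\pi}^\pi|\phi^{(p)}-\phi|^2f .
\end{equation}
The error of the best fitting AR$(p)$ predictor decreases to $\sigma^2$ for every $f$. The cepstral predictor behaves differently.

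\begin{theorem}\label{thm:pred}
\begin{itemize}
\item[(i)] If $\kappa<e^{\pi^2/2}$, then $V_p\to\sigma^2$ for all $f\in\mathcal F_\kappa$. If $\kappa\ge e^{\pi^2/2}$, then $\limsup_pV_p=\infty$ for some $f\in\mathcal F_\kappa$.
\item[(ii)] If $\kappa\le e^{\pi^2}$, then $N^{-1}\sum_{p=1}^NV_p\to\sigma^2$ for all $f\in\mathcal F_\kappa$, and hence $V_p-\sigma^2\to0$ in density. If $\kappa>e^{\pi^2}$, then $\lim_pV_p=\infty$ for some $f\in\mathcal F_\kappa$.
\item[(iii)] For every $\kappa\ge1$,
\begin{align*}
\max_{f\in\mathcal F_\kappa}\limsup_{p\to\infty}\frac{\log V_p}{\log p}&=\max(\beta-1,0),\\
\max_{f\in\mathcal F_\kappa}\liminf_{p\to\infty}\frac{\log V_p}{\log p}&=\max(\beta/2-1,0).
\end{align*}
\end{itemize}
\end{theorem}
\seeproof

The densities that cause divergence are explicit. They take three values, and their jumps accumulate only at frequency zero.

\subsection{General Wiener-Hopf equations}\label{sec:general}

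Using $H_p$ in place of $H$ increases the mean squared error for $Y$ by
\[
\mathcal E_p=\frac1{2\pi}\int_{-\pi}^\pi|H_p-H|^2f ,
\]
which is comparable to $\|H_p-H\|_2^2$. For $g=(\sigma^2,0,0,\ldots)$ we have $H_p=\phi^{(p)}$ and $\mathcal E_p=V_p-\sigma^2$. In general the approximate factor enters (\ref{eq:Hp}) twice, and its second appearance matters when $g$ decays slowly. Define
\[
\kappa_K=\exp\Big(\frac{\pi^2}{4}\min(1+2K,\,2)\Big).
\]
Thus $\kappa_0\approx11.8$, and $\kappa_K\approx139$ for $K\ge1/2$.

\begin{theorem}\label{thm:WH}
Let $K\ge0$ and $\kappa\ge1$.
\begin{itemize}
\item[(i)] Suppose that $\kappa<\kappa_K$, or that $\kappa=\kappa_K$ and $0<K<1/2$. Then $\mathcal E_p\to0$ for all $f\in\mathcal F_\kappa$ and $g\in\mathcal G_K$. In every other case there is such a pair with $\limsup_p\mathcal E_p=\infty$.
\item[(ii)] If $\kappa\le\kappa_K^2$, then $\mathcal E_p\to0$ in density for all $f\in\mathcal F_\kappa$ and $g\in\mathcal G_K$. If $\kappa>\kappa_K^2$, there is such a pair with $\lim_p\mathcal E_p=\infty$.
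\end{itemize}
\end{theorem}
\seeproof

\begin{remark}[Smooth spectral densities]\label{rem:smooth}
If $P$ is an even real trigonometric polynomial, then $S_pP=P$ for large $p$. The convergence proofs therefore remain valid with $\kappa$ replaced by the dynamic range of $fe^{-P}$. In particular, $\mathcal E_p\to0$ for continuous $f$ and $g\in\mathcal G_0$. If $\sum_r|r|^s|c(r)|<\infty$, the weighted Wiener-L\'evy theorem gives $\sum_kk^s|\gamma_k|<\infty$. Estimating (\ref{eq:Hp}) in the Wiener algebra then gives $\|H_p-H\|_\infty=o(p^{-s})$.

Smoothness does not improve the worst case at a given order. The Fej\'er means of $f$ are moving average spectral densities with no larger dynamic range, and their values of $V_p/\sigma^2$ converge to that of $f$. Hence, for $\kappa>e^{\pi^2}$, the supremum of $V_p/\sigma^2$ over moving averages of dynamic range at most $\kappa$ tends to infinity.
\end{remark}

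\begin{remark}[Tapering]
The divergence comes from the abrupt cutoff. If $S_p\log f$ is replaced by the Fej\'er mean of $\log f$, then $\inf f\le f_p\le\sup f$ and $f_p\to f$ almost everywhere. The identity $[f_p(H_p-H)]_+=[(f-f_p)H]_+$ gives $\|H_p-H\|_2\le\|(f-f_p)H\|_2/\inf f\to0$, whatever the dynamic range.
\end{remark}

\section{Exponential inequalities for Fourier sums}\label{sec:fourier}

Every $f\in\mathcal F_\kappa$ is a constant multiple of $\exp(\pi^2\beta u/4)$ with $|u|\le1$. Then $1/f_p$ is a constant multiple of $e^{-\beta Z_p}$, where
\[
Z_p=\frac{\pi^2}{4}S_pu .
\]
Since $Z_p$ converges in $L_2$, the issue is the uniform integrability of its exponential. Averaging over the order turns out to double the admissible exponent.

\begin{theorem}\label{thm:exp}
There is an absolute constant $C$ such that the following hold for every real $2\pi$-periodic $u$ with $|u|\le1$ and every $t\ge0$.
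\begin{itemize}
\item[(i)] For all $p\ge1$, $\;|\{\omega\in[-\pi,\pi):|Z_p(\omega)|>t\}|\le Ce^{-t}$.
\item[(ii)] We have
\[
\sup_N\frac1N\sum_{p=1}^N\int_{-\pi}^\pi e^{2|Z_p|}\le C,\qquad
\limsup_{N\to\infty}\frac1N\sum_{p=1}^N\int_{-\pi}^\pi e^{2|Z_p|}1_{\{|Z_p|>t\}}\le Ce^{-t}.
\]
\end{itemize}
\end{theorem}
\seeproof

\begin{corollary}\label{cor}
Let $u$ be as above and $I_p(\lambda)=\int_{-\pi}^\pi e^{\lambda|Z_p|}$. For $\lambda>1$, the sequence $p^{1-\lambda}I_p(\lambda)$ is bounded. For $\lambda\ge2$, the sequence $p^{1-\lambda/2}I_p(\lambda)$ is bounded in density.
\end{corollary}
\seeproof

The next theorem shows that all these exponents are sharp. It also shows that the critical integral can be unbounded at individual orders, in contrast to Theorem \ref{thm:exp}(ii).

\begin{theorem}\label{thm:ex}
There are even functions $u_1,u_2$ with values in $\{-1,0,1\}$, each taking both values $\pm1$ on sets of positive measure, with the following properties for every $\lambda>0$.
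\begin{itemize}
\item[(i)] For $u=u_1$, $p=\nu_n=\lceil\exp(e^{n^2})\rceil$ and $n$ large,
\[
\int_{-\pi}^\pi e^{-Z_p}\ge e^n\qquad\text{and}\qquad\int_{-\pi}^\pi e^{-\lambda Z_p}\ge p^{\lambda-1-o(1)}.
\]
\item[(ii)] For $u=u_2$, $\int_{-\pi}^\pi e^{-\lambda Z_p}\ge p^{\lambda/2-1-o(1)}$ as $p\to\infty$ through all integers.
\end{itemize}
\end{theorem}
\seeproof

\begin{remark}[Origin of the constants]
The constant $\pi^2/4$ is Zygmund's $\pi/2$ divided by the mean $2/\pi$ of $|\sin|$. The doubling has a simple heuristic explanation. To make $|Z_p|$ as large as $t$, the function $u$ must oscillate at frequency close to $p$ for about $e^t$ periods. At a given location, Bessel's inequality permits this for only a fraction $e^{-t}$ of the orders. Each scale of oscillation can then contribute a constant to the critical integral. The main step in the proof is to show that these contributions are summable.
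\end{remark}

\begin{remark}[Relationship to earlier methods]
Lemma \ref{lem:local} adapts the classical complex-variable proof of the Kolmogorov and Zygmund inequalities. The use of rectangles in the variables $(\omega,p)$ is borrowed from time-frequency analysis \citep{fef}. The quantity $U$ in Lemma \ref{lem:pack} is a local version of the $U^2$ norm of \citet{gow}. Functions whose partial sums have large uniform norm at every order go back to Menshov, and were studied by \citet{bus} and \citet{osk}. Our $u_2$ is of this kind, and we claim no priority for the uniform norm estimates (\ref{eq:half}) and (\ref{eq:peak}) used along the way.
\end{remark}

\appendix
\section{Proofs}\label{sec:proof}

We first prove the results of Section \ref{sec:fourier}. In these proofs we write $x$ for $\omega$, and $C$ and $O(1)$ denote absolute constants and bounds. For real $p>0$ and $0\le a\le b$, put
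\[
Z_p(x;a,b)=\frac\pi4\int_{a<|y|<b}u(x-y)\frac{\sin py}{y}\,dy .
\]
On $[-\pi,\pi]$, the Dirichlet kernel $\sin((p+\frac12)y)/(2\sin\frac y2)$ differs from $1_{\{|y|<1\}}\sin(py)/y$ by $O(1)$. Hence, for integers $p\ge1$,
\begin{equation}\label{eq:dir}
Z_p(x)=Z_p(x;\delta,1)+O(1)\qquad 0\le\delta\le\min(1,2/p).
\end{equation}
Suppose that $v$ has a primitive bounded by $M$, and that $\theta$ has compact support and total variation $\TV(\theta)$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\Big|\int v\theta\Big|\le M\,\TV(\theta).
\end{equation}
Taking $v(y)=\frac\pi2|\sin py|-1$ and $\theta(y)=y^{-1}1_{\{1/p<y<b\}}$ yields
\begin{equation}\label{eq:leb}
\frac\pi2\int_0^b\frac{|\sin py|}{y}\,dy=\log(1+pb)+O(1).
\end{equation}
Therefore
\begin{equation}\label{eq:sup}
|Z_p(x;a,b)|\le\log(1+pb)+C,\qquad \|Z_p\|_\infty\le\log p+C .
\end{equation}
Differentiation in $p$ gives
\begin{equation}\label{eq:lip}
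|Z_p(x;a,b)-Z_{p'}(x;a,b)|\le2b|p-p'| .
\end{equation}

\begin{lemma}\label{lem:local}
Let $1/p\le\delta\le2/p$ and $a\ge\delta$, and let $I$ be an interval of length $2\pi a$. Then for $t\ge0$,
\[
|\{x\in I:|Z_p(x;\delta,a)|>t\}|\le Cae^{-t}.
\]
\end{lemma}

\noindent PROOF. By translation we may take $I=[-\pi a,\pi a]$. Since $u$ can be replaced by $-u$, it suffices to treat $Z_p(x;\delta,a)>t$.

Fix $\tau\in[0,2\pi/p)$. Put $x_j=\tau+2\pi j/p$ and $v(y)=\frac\pi2u(y)\sin p(\tau-y)$. On each cell $[x_j,x_{j+1})$, let $w$ equal the average of $v$ over that cell. The mean of $|\sin|$ is $2/\pi$, so $|w|\le1$. The function $v-w$ has a primitive bounded by $C/p$, and (\ref{eq:ibp}) gives
\[
Z_p(x_j;\delta,a)=\frac12\int_{\delta<|x_j-y|<a}\frac{v(y)}{x_j-y}\,dy
=\frac12\int_{\delta<|x_j-y|<a}\frac{w(y)}{x_j-y}\,dy+O(1).
\]
For $\mathrm{Im}\,z\ge0$ define
\[
\Lambda(z)=\frac12\int_{-5a}^{5a}\frac{w(y)}{z+i/p-y}\,dy .
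\]
Then $|\mathrm{Im}\,\Lambda|<\pi/2$ and $|\Lambda(ia)|\le5$.

Let $x_j\in I$ and $x\in[x_j,x_{j+1})$. The kernel $1/(x+i/p-y)$ is bounded by $C\min(p,|x_j-y|^{-1})$, and it differs from $1/(x_j-y)$ by at most $Cp^{-1}|x_j-y|^{-2}$. Use the second bound on $\delta<|x_j-y|<a$ and the first on the rest of $[-5a,5a]$. This gives
\begin{equation}\label{eq:Lambda}
\mathrm{Re}\,\Lambda(x)=Z_p(x_j;\delta,a)+O(1).
\end{equation}

The function $\Psi=e^\Lambda$ has positive real part. For $s>0$, the bounded harmonic function $\mathrm{Re}\{\Psi/(\Psi+s)\}$ is non-negative. It is at least $1/2$ where $|\Psi|\ge s$, and at most $e^5/s$ at $ia$. The Poisson formula at $ia$ therefore gives
\[
|\{x\in[-3\pi a,3\pi a]:|\Psi(x)|\ge s\}|\le Ca/s .
\]
Every cell with $x_j\in I$ lies in $[-3\pi a,3\pi a]$. Taking $s=e^{t-C}$ and using (\ref{eq:Lambda}), we obtain
\[
\#\{j:x_j\in I,\ Z_p(x_j;\delta,a)>t\}\le Cpae^{-t}.
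\]
Integration over $\tau\in[0,2\pi/p)$ proves the lemma. \hfill $\Box$

\vspace{1em}
The next lemma controls the sum over scales. Define
\[
\theta_a(y)=\frac{\pi}{4y}1_{\{2^{-40}a<|y|<a\}},\qquad
F_a(x,\xi)=\int u(x-y)e^{i\xi y}\theta_a(y)\,dy ,
\]
so that $\mathrm{Im}\,F_a(x,p)=Z_p(x;2^{-40}a,a)$.

\begin{lemma}\label{lem:pack}
Let $E_a=\{x\in[-\pi,\pi):\sup_{\xi\in\mathbb R}|F_a(x,\xi)|\ge5\}$. Then $\sum_{m=0}^\infty|E_{2^{-m}}|\le C$.
\end{lemma}

\noindent PROOF. For $t\ge0$ we have $0\le\int_0^ty^{-1}\sin y\,dy<1.9$. Hence $|\int e^{i\xi y}\theta_a(y)dy|<3$ for all $\xi$. Let $\chi_a=(2a)^{-1}1_{[-a,a]}$, and let $\star$ denote convolution in $x$. The values of $F_a(\cdot,\xi)$ on $[x-a,x+a]$ depend only on the values of $u$ on $[x-2a,x+2a]$. By Plancherel's theorem,
\begin{equation}\label{eq:18}
(\chi_a\star|F_a(\cdot,\xi)|^2)(x)\le\frac{9\cdot4a}{2a}=18 .
\end{equation}
Put $v_s(x)=u(x)u(x-s)$ and $\theta_{a,s}(y)=\theta_a(y)\theta_a(y+s)$. Expanding the square gives
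\[
|F_a(x,\xi)|^2=\int_{|s|<2a}e^{-i\xi s}(v_s\star\theta_{a,s})(x)\,ds .
\]
Subtract from this identity its convolution with $\chi_a$, and use (\ref{eq:18}). We obtain an inequality that no longer involves $\xi$:
\begin{equation}\label{eq:7}
7\le\int_{|s|<2a}\big|\big(v_s\star(\theta_{a,s}-\chi_a\star\theta_{a,s})\big)(x)\big|\,ds\qquad x\in E_a .
\end{equation}
We have $\int|\theta_{a,s}|\le C/a$ and $\TV(\theta_{a,s})\le C/a^2$. Also $|1-\sin(aj)/(aj)|\le2\min(1,a|j|)$. The Fourier transform of $\theta_{a,s}-\chi_a\star\theta_{a,s}$ at $j$ thus has squared modulus at most
\[
\frac{C}{a^2}\min\big((aj)^2,(aj)^{-2}\big)\le\frac{C}{a^2}\Big(\frac1{1+a^2j^2}-\frac1{1+4a^2j^2}\Big).
\]
Let $\rho_a(s)=(2a)^{-1}e^{-|s|/a}$ and
\[
U(a,b)=\int_{\mathbb R}\rho_a(s)\sum_{j\in\mathbb Z}\frac{|\widehat{v_s}(j)|^2}{1+b^2j^2}\,ds .
\]
Square (\ref{eq:7}), apply the Cauchy-Schwarz inequality in $s$, and integrate in $x$ using Parseval's identity. Since $\rho_a\ge e^{-2}/(2a)$ on $|s|<2a$, this gives
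\[
|E_a|\le C\{U(a,a)-U(a,2a)\}.
\]
Clearly $0\le U\le1$, and $U$ is non-increasing in $b$. The Fourier transform of $\rho_b$ is $(1+b^2j^2)^{-1}$, so
\[
U(a,b)=\iint\rho_a(s)\rho_b(s')\,\frac1{2\pi}\int_{-\pi}^\pi u(x)u(x-s)u(x-s')u(x-s-s')\,dx\,ds\,ds' .
\]
Thus $U$ is symmetric, and hence also non-increasing in $a$. It follows that $|E_a|\le C\{U(a,a)-U(2a,2a)\}$, and the sum over $a=2^{-m}$ telescopes. \hfill $\Box$

\proofof{Theorem \ref{thm:exp}}
Part (i) follows from (\ref{eq:dir}) and Lemma \ref{lem:local} with $a=1$ and $\delta=1/p$.

For (ii), let $N=2^n$, and let $\mu_N$ be the uniform probability measure on $[-\pi,\pi)\times\{N,\ldots,2N-1\}$. For $0\le k\le n$ put
\[
a_k=2^k/N,\qquad A_k(x,p)=Z_p(x;a_0,a_k),\qquad R_k(x,p)=Z_p(x;a_k,1).
\]
By (\ref{eq:dir}), $Z_p=A_k+R_k+O(1)$ for each $k$.

\emph{Step 1: selecting a scale.} Bessel's inequality gives $\sum_p|R_j(x,p)|^2\le C/a_j$ for every $x$. Define
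\[
W_k=1+\sum_{j=k}^{n-1}2^{3(j-k)/4}|R_j|^2 .
\]
For any block $J$ of $1/a_k$ consecutive orders and any $x$, we then have
\begin{equation}\label{eq:W}
\sum_{p\in J}W_k(x,p)\le\frac1{a_k}+\frac C{a_k}\sum_{j\ge k}2^{-(j-k)/4}\le\frac C{a_k}.
\end{equation}
Let $\eta=\frac14\log2$. Let $\Omega_k$ be the set of $(x,p)$ for which $k$ is the smallest maximizer of $j\mapsto A_j(x,p)-\eta j$. These sets partition the space.

At a point of $\Omega_k$, let $j\ge k$ be the first index with $|R_j|\le1$. It exists because $R_n=0$. Then
\[
Z_p\le A_j+C\le A_k+\eta(j-k)+C .
\]
Either $j=k$ or $|R_{j-1}|>1$, and in both cases $2^{3(j-k)/4}\le2W_k$. Hence
\begin{equation}\label{eq:stop}
e^{\lambda Z_p}\le Ce^{\lambda A_k}W_k\quad\text{on }\Omega_k,\qquad\lambda\in\{2,3\}.
\end{equation}
For $k<40$, (\ref{eq:sup}) gives $A_k\le C$. By (\ref{eq:W}) and (\ref{eq:stop}),
\begin{equation}\label{eq:small}
\sum_{k<40}\int_{\Omega_k}e^{3Z_p}\,d\mu_N\le C .
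\end{equation}

\emph{Step 2: one rectangle.} Fix $k\ge40$ and write $a=a_k$. Partition $[-\pi,\pi)$ into intervals $I$ of length $2\pi a$, and $[N,2N)$ into intervals $J=[p_J,p_J+1/a)$. By Lemma \ref{lem:local} and (\ref{eq:sup}),
\[
\int_Ie^{2A_k(x,p_J)}dx\le2\pi a+Ca\int_0^{k\log2+C}e^{2t}e^{-t}dt\le Ca2^k .
\]
By (\ref{eq:lip}), $A_k(x,p)\le A_k(x,p_J)+2$ for $p\in J$. Summing first over $p$ with (\ref{eq:W}), we get
\begin{equation}\label{eq:tile}
\int_{I\times J}e^{2A_k}W_k\,d\mu_N\le\frac{C}{Na}\,a2^k=Ca .
\end{equation}

\emph{Step 3: counting rectangles.} Let $M_k$ be the number of rectangles $I\times J$ that meet $\Omega_k$. At a point of $\Omega_k$,
\begin{equation}\label{eq:active}
|F_a(x,p)|\ge A_k-A_{k-40}\ge10\log2>6 .
\end{equation}
The function $|F_a(x,\xi)|$ is Lipschitz in $\xi$ with constant $Ca$. Since it equals $|\int u(y)e^{-i\xi y}\theta_a(x-y)dy|$, it is Lipschitz in $x$ with constant $\TV(\theta_a)\le C/a$. Each of the $M_k$ rectangles, viewed as a subset of $\mathbb R^2$, therefore contains a set of area at least $1/C$ on which $|F_a|\ge5$. These sets are disjoint and lie in $E_a\times\mathbb R$. By Plancherel's theorem in $\xi$,
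\[
M_k\le C\int_{E_a}\int_{\mathbb R}|F_a(x,\xi)|^2d\xi\,dx\le C|E_a|/a .
\]
Together with (\ref{eq:stop}) and (\ref{eq:tile}), this gives
\begin{equation}\label{eq:large}
\int_{\Omega_k}e^{2Z_p}\,d\mu_N\le C|E_{a_k}|\qquad k\ge40 .
\end{equation}

\emph{Step 4: summing over scales.} Let $\varepsilon_N$ be the sum of the left hand side of (\ref{eq:large}) over $40\le k\le n$. By Lemma \ref{lem:pack}, $\varepsilon_N\le C$.

For fixed $a$, the Riemann-Lebesgue lemma and the Lipschitz bound in $x$ show that $\sup_x|F_a(x,p)|\to0$ as $p\to\infty$. Fix $m_0$. By (\ref{eq:active}), the sets $\Omega_k$ with $k\ge n-m_0$ are empty when $n$ is large. Thus $\limsup\varepsilon_N\le C\sum_{m>m_0}|E_{2^{-m}}|$ for each $m_0$, and so $\varepsilon_N\to0$. By (\ref{eq:small}),
\[
\int e^{2Z_p}1_{\{Z_p>t\}}\,d\mu_N\le Ce^{-t}+\varepsilon_N .
\]
Apply this to $u$ and $-u$, and sum over the dyadic blocks of orders. This proves the second assertion of (ii), and the case $t=0$ proves the first. \hfill $\Box$

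\proofof{Corollary \ref{cor}}
By Theorem \ref{thm:exp}(i) and (\ref{eq:sup}),
\[
I_p(\lambda)\le2\pi+C\lambda\int_0^{\log p+C}e^{(\lambda-1)t}dt .
\]
This gives the first assertion.

For the second, let $m=\lfloor\sqrt p\rfloor$ and consider the de la Vall\'ee Poussin mean $m^{-1}\sum_{p-m<j\le p}Z_j$. By (\ref{eq:sup}), $|Z_j(x;0,1/m)|\le\frac12\log p+C$ for each such $j$. The average of $Z_j(x;1/m,1)$ is $O(1)$, because $|\sum_{p-m<j\le p}\sin jy|\le\pi/|y|$ for $|y|\le1$. Moreover $|Z_p-Z_j|\le CB_p$, where $B_p=\sum_{p-m<i\le p}|\widehat u(i)|$. Hence
\begin{equation}\label{eq:half}
\|Z_p\|_\infty\le\tfrac12\log p+C(1+B_p).
\end{equation}
For $\lambda\ge2$ it follows that
\[
p^{1-\lambda/2}I_p(\lambda)\le e^{C(\lambda-2)(1+B_p)}I_p(2).
\]
Now $\sum_{p\le N}B_p\le\sqrt N\sum_{i=1}^N|\widehat u(i)|\le N$, and $\sum_{p\le N}I_p(2)\le CN$ by Theorem \ref{thm:exp}(ii). By Markov's inequality both $B_p$ and $I_p(2)$ are bounded in density, which proves the result. \hfill $\Box$

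\proofof{Theorem \ref{thm:ex}}
Both functions are built from blocks
\[
b_{\nu,r}(y)=-\sgn(y)\,\sgn(\sin\nu y)\,1_{\{|y|<r\}} .
\]
Put $Q_pb(x)=\frac\pi4\int b(y)\frac{\sin p(y-x)}{y-x}dy$. By (\ref{eq:leb}) and (\ref{eq:lip}),
\begin{equation}\label{eq:centre}
Q_pb_{\nu,r}(0)=-\log(1+\nu r)+O(1)\qquad |p-\nu|\le1/r .
\end{equation}
We also have
\begin{equation}\label{eq:off}
Q_\nu b_{\nu,r}(x)=-\cos(\nu x)\log(r/x)+O(1)\qquad 1/\nu\le x\le r/2 .
\end{equation}
Indeed, the range $|y-x|\le1/\nu$ contributes $O(1)$. On the remaining range, (\ref{eq:ibp}) allows us to replace the periodic function $\sgn(\sin\nu y)\sin\nu(y-x)$ by its mean $\frac2\pi\cos\nu x$, with error $O(1)$. Finally,
\[
\int_{|y|<r,\ |y-x|>1/\nu}\frac{\sgn(y)}{y-x}\,dy=\log\frac{r^2-x^2}{x^2}=2\log(r/x)+O(1).
\]

We place disjoint translates of blocks in $(0,1/2)$, set $u=0$ on the rest of $[0,\pi]$, and extend $u$ evenly and periodically. For $|x|\le1/2$, (\ref{eq:dir}) gives $Z_p(x)=Q_p(u1_{[-\pi,\pi]})(x)+O(1)$. The part of $u$ at distance at least $d<1$ from $x$ contributes at most $\frac\pi2\log(1/d)$ in absolute value.

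(i) For $n\ge2$, let $r=4^{-n}$ and $\nu=\nu_n$, and centre $b_{\nu,r}$ at $3r$. This defines $u_1$. At the points $3r+x$ with $0\le x\le r/2$, all other blocks together contribute $O(n)$. Suppose that
\[
|x-2\pi j/\nu|\le\frac1{\nu\sqrt{\log\nu}}\qquad\text{for an integer }1\le j\le\nu r/14 .
\]
Then $1/\nu\le x\le7j/\nu\le r/2$ and $\cos\nu x\ge1-1/(2\log\nu)$. By (\ref{eq:off}), $-Z_\nu(3r+x)\ge\log(\nu/j)-Cn$. Hence
\[
\int_{-\pi}^\pi e^{-\lambda Z_\nu}\ge\frac{e^{-C\lambda n}\nu^{\lambda-1}}{\sqrt{\log\nu}}\sum_{1\le j\le\nu r/14}j^{-\lambda}.
\]
The term $j=1$ gives $\nu^{\lambda-1-o(1)}$. For $\lambda=1$ and large $n$ the sum exceeds $\frac12\log\nu$, so the integral is at least $\frac12e^{n^2/2-Cn}\ge e^n$.

(ii) For each sufficiently large $n$, put $N=2^n$, $M=\lfloor\sqrt N/n^2\rfloor$ and $r=M/N$. For $0\le j<M$, place a block of half-length $r$ with
\[
\text{frequency }\ \nu_{n,j}=N+j/r\qquad\text{and centre }\ x_{n,j}=1/n+jnr .
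\]
This defines $u_2$. The blocks of level $n$ are disjoint. Since $Mnr\le n^{-3}$, they lie within $n^{-3}$ of $1/n$. They are therefore at distance at least $n^{-3}$ from the other levels and from all reflected blocks.

Given $p\in[N,2N)$, choose $j$ with $0\le p-\nu_{n,j}<1/r$. This is possible because $M/r=N$. At $x_{n,j}$, block $j$ contributes at most $-\log M+C$ to $Z_p$, by (\ref{eq:centre}). A block $j'\ne j$ of the same level contributes at most $C/(n|j-j'|)$, and these terms sum to $O(1)$. All remaining blocks contribute $O(\log n)$. Thus
\begin{equation}\label{eq:peak}
Z_p(x_{n,j})\le-\tfrac12\log p+C\log\log p .
\end{equation}
By Bernstein's inequality and (\ref{eq:sup}), $\|Z_p'\|_\infty\le Cp\log p$. So (\ref{eq:peak}) persists, up to $O(1)$, on an interval of length $1/(p\log p)$. Integrating $e^{-\lambda Z_p}$ over this interval proves (ii). \hfill $\Box$

\vspace{1em}
From here on, constants may depend on $f$, $g$ and $K$.

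\proofof{Theorem \ref{thm:pred}}
Write $f$ as a multiple of $\exp(\pi^2\beta u/4)$ with $|u|\le1$. Then $|\phi^{(p)}|^2$ is a fixed multiple of $e^{-\beta Z_p}$, and $\phi$ is bounded. Since $\sum_k\gamma_k^2<\infty$, we have $\phi^{(p)}\to\phi$ in measure. For $q\in\{1,2\}$ and fixed $t$, bounded convergence on $\{|Z_p|\le t\}$ gives
\[
\|\phi^{(p)}-\phi\|_{2q}^{2q}\le o(1)+C\int_{-\pi}^\pi e^{q\beta|Z_p|}1_{\{|Z_p|>t\}} .
\]
Apply Theorem \ref{thm:exp} and let $t\to\infty$. We find that
\begin{align}
\|\phi^{(p)}-\phi\|_{2q}&\to0&&\text{if }q\beta<1,\label{eq:c1}\\
\frac1N\sum_{p=1}^N\|\phi^{(p)}-\phi\|_{2q}^{2q}&\to0&&\text{if }q\beta\le2.\label{eq:c2}
\end{align}
The values $\beta=1$ and $\beta=2$ correspond to $\kappa=e^{\pi^2/2}$ and $\kappa=e^{\pi^2}$. By (\ref{eq:Vp}), the case $q=1$ gives the convergence statements in (i) and (ii).

Next, $V_p\ge\sigma^2$, and $V_p$ is comparable to $\int_{-\pi}^\pi e^{-\beta Z_p}$. Corollary \ref{cor}, with $\lambda\downarrow\max(\beta,1)$ and with $\lambda=\max(\beta,2)$, gives the upper bounds in (iii). The densities $\kappa^{u_1/2}$ and $\kappa^{u_2/2}$ belong to $\mathcal F_\kappa$. For these, Theorem \ref{thm:ex} with $\lambda=\beta$ gives the divergence statements and the lower bounds in (iii). \hfill $\Box$

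\proofof{Theorem \ref{thm:WH}}
The thresholds $\kappa_K$ and $\kappa_K^2$ correspond to $\beta=\min(\frac12+K,1)$ and $\beta=\min(1+2K,2)$.

\emph{Convergence.} We use the decomposition
\begin{equation}\label{eq:split}
\sigma^2(H_p-H)=(\phi^{(p)}-\phi)[\phi^*G_+]_++\phi^{(p)}[(\phi^{(p)}-\phi)^*G_+]_+
\end{equation}
and M. Riesz's theorem that $[\cdot]_+$ is bounded on $L_4$.

If $K=0$, then $G_+$ is bounded, and H\"older's inequality gives
\[
\|H_p-H\|_2\le C\|\phi^{(p)}-\phi\|_4\big(1+\|\phi^{(p)}-\phi\|_4\big).
\]
By (\ref{eq:c1}) and (\ref{eq:c2}) with $q=2$, this tends to zero for $\beta<1/2$, and it tends to zero in density for $\beta\le1$.

Now let $K>0$. Since $\phi$ is bounded, $\|[\phi^*e^{i\ell\omega}]_+\|_\infty=\|S_\ell\phi\|_\infty\le C\log(\ell+2)$. Hence $[\phi^*G_+]_+$ is bounded. The Fourier coefficients of $\phi^{(p)}$ and $\phi$ agree up to index $p$, so only the $g_\ell$ with $\ell>p$ enter the second term of (\ref{eq:split}). Moreover $\sum_{\ell>p}|g_\ell|=o(p^{-K})$ and $1\le\|\phi^{(p)}\|_4^4\le CI_p(2\beta)$. Therefore
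\[
\|H_p-H\|_2^2\le C\|\phi^{(p)}-\phi\|_2^2+o(p^{-2K})\,I_p(2\beta).
\]
If $\beta<1$ and $\beta\le\frac12+K$, both terms tend to zero, by (\ref{eq:c1}) and Corollary \ref{cor} with $\lambda=1+2K$. If $\beta\le2$ and $\beta\le1+2K$, both tend to zero in density, by (\ref{eq:c2}) and Corollary \ref{cor} with $\lambda=2+4K$. This proves all the convergence statements.

\emph{A lower bound.} For $p\ge3$, let $\ell(p)$ be the power of two in $[p\log^2p,\,2p\log^2p)$. We claim that if $g\in\mathcal G_0$ is supported on powers of two, then
\begin{equation}\label{eq:lower}
\|H_p\|_2\ge|g_{\ell(p)}|\,\|1/f_p\|_2-o(1).
\end{equation}
Since $\log f$ is bounded, the polynomial $\Gamma(z)=\sum_{k=1}^p\gamma_kz^k$ is $O(\log p)$ on $|z|=1$. By the maximum principle for $z^{-p}\Gamma(z)$, the same holds on $|z|=e^{1/p}$. Write $\phi^{(p)}=\sum_{j\ge0}\alpha_je^{ij\omega}$. Cauchy's estimate for $e^{-\Gamma}$ gives $|\alpha_j|\le p^Ce^{-j/p}$.

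We have $H_p=\sum_\ell g_\ell D_\ell$, where $D_\ell=\sigma^{-2}\phi^{(p)}[\phi^{(p)*}e^{i\ell\omega}]_+$. Its coefficients are $\widehat{D_\ell}(j)=\sigma^{-2}\sum_{s=0}^{\min(j,\ell)}\alpha_{j-s}\alpha_{\ell-s}$. The bound on $\alpha_j$ gives
\[
|\widehat{D_\ell}(j)|\le p^Ce^{-|j-\ell|/p},\qquad
\|D_\ell-e^{i\ell\omega}/f_p\|_\infty\le p^Ce^{-\ell/p}.
\]
Take $\ell=\ell(p)$ and consider the window $|j-\ell|\le\ell/4$. The quantity $e^{-\ell/(4p)}$ tends to zero faster than any power of $p$. Hence the coefficients of $D_\ell$ in the window have Euclidean norm $\|1/f_p\|_2+o(1)$. Every other power of two is at distance at least $\ell/4$ from the window, so the other terms of $H_p$ contribute $o(1)$ there. This proves (\ref{eq:lower}).

\emph{Divergence.} If $\beta\ge1$ in (i), or $\beta>2$ in (ii), take $g=(\sigma^2,0,\ldots)$ and use Theorem \ref{thm:pred}.

Next let $g_{2^m}=2^{-Km}m^{-2}$ for $m\ge1$, and $g_\ell=0$ otherwise. Then $g\in\mathcal G_K$ and $g_{\ell(p)}=p^{-K-o(1)}$. Apply (\ref{eq:lower}) and Theorem \ref{thm:ex} with $\lambda=2\beta$. For $f=\kappa^{u_1/2}$ we get
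\[
\|H_p\|_2\ge p^{\beta-1/2-K-o(1)}-o(1)\qquad\text{along }p=\nu_n ,
\]
which settles $\beta>\frac12+K$ in (i). For $f=\kappa^{u_2/2}$ we get
\[
\|H_p\|_2\ge p^{(\beta-1)/2-K-o(1)}-o(1)\qquad\text{for all large }p ,
\]
which settles $\beta>1+2K$ in (ii).

The only remaining case is $K=0$, $\beta=1/2$ in (i). Take $f=\kappa^{u_1/2}$, with $g_{\ell(\nu_n)}=n^{-2}$ for $n\ge2$ and $g_\ell=0$ otherwise. Theorem \ref{thm:ex}(i) gives $\|1/f_{\nu_n}\|_2^2\ge e^n/(2\pi)$ for large $n$. By (\ref{eq:lower}), $\|H_{\nu_n}\|_2\to\infty$. \hfill $\Box$

\end{document}
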